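\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\ox}{\overline{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\mathbf{dom}\,}

\title{\bf The Level-set Error Bound Is Almost Surely Necessary and Sufficient for Linear Convergence of Stochastic Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
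\maketitle

\begin{abstract}
Error bounds are the standard hypothesis under which stochastic coordinate descent converges linearly on nonconvex and nonsmooth problems. Known converse theorems assume a uniform rate over a whole region of starting points. We prove a converse for a single run from a single starting point. Let the objective be real-analytic and level-bounded, and start the variable Bregman stochastic coordinate descent (VBSCD) method, with fixed or independently sampled kernels, at any point where no partial derivative vanishes. Then almost surely the run converges linearly if and only if the level-set subdifferential error bound holds at its limit, and if and only if the limit is a Morse--Bott local minimum. Otherwise the distance to the limit is at least $c/k$ for all large $k$, and this order is sharp. In both cases the limit is not a strict saddle. For an arbitrary starting point, the same statements hold on an explicit invariant coordinate subspace. They extend to semi-convex nonsmooth penalties and to block updates under nondegeneracy conditions that cannot be dropped. The corresponding statement for gradient descent is false.
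\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}
\mbox{(P)}\qquad\min_{x\in\RR^n}\ F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^N g_i(x_i),
\end{equation}
where $x$ is split into blocks $x_i\in\RR^{n_i}$, $f$ is smooth, and each $g_i$ is semi-convex. Zhao and Zhu~\cite{ZZ} proposed the VBSCD method for (P). They analyzed its linear convergence under the level-set subdifferential error bound, which they singled out as the weakest of the usual error bounds. We ask whether any weaker condition could work. Can the method converge linearly, with positive probability, to a point at which this error bound fails?

\subsection{Notations and assumptions}
We use the Euclidean norm, closed balls $\mathbb B(x;\eta)$, level sets $[F\le r]=\{x\mid F(x)\le r\}$ and the limiting subdifferential $\partial$. The pseudoinverse of $H$ is $H^+$. The coordinate subspace of block $i$ is $E_i$. A \emph{flat} is a translate of a subspace spanned by some of the standard basis vectors $e_1,\dots,e_n$. Derivatives of a function on a flat are taken within that flat. The letters $c$ and $C$ denote positive constants that may change from line to line.

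\begin{assumption}\label{a1}
\begin{itemize}
\item[\rm(i)] $f$ is $\mathcal C^3$ on $\RR^n$, and $\nabla f$ is $L$-Lipschitz on $\dom g$.
\item[\rm(ii)] Each $g_i$ is continuous on its domain, which is nonempty, closed and convex, and $g_i+\frac\rho2\|\cdot\|^2$ is convex.
\item[\rm(iii)] All level sets $[F\le r]$ are bounded.
\item[\rm(iv)] The graph of $F$ is subanalytic.
\end{itemize}
\end{assumption}
Condition (iv) holds if $f$ is analytic or semialgebraic and the $g_i$ are semialgebraic. This covers the $\ell_1$, group Lasso, SCAD and MCP penalties, and box constraints. If $\nabla f$ is only locally Lipschitz, one can add to $g$ the indicator of a large box that contains the initial level set in its interior.

\subsection{Variable Bregman stochastic coordinate descent method}
A kernel $K$ defines the Bregman distance $D(x,y)=K(y)-K(x)-\langle\nabla K(x),y-x\rangle$. An update is specified by a triple $\theta=(i,K,\epsilon)$ of a block, a kernel and a step size. It sends $x\in\dom F$ to
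\begin{equation}\label{eq:T}
T_\theta(x)=\arg\min_{y\in x+E_i}\Big\{\langle\nabla f(x),y-x\rangle+g_i(y_i)+\frac1\epsilon D(x,y)\Big\}.
\end{equation}
For block-separable kernels this is the update of~\cite{ZZ}.

\begin{assumption}\label{a2}
The triples form a finite set $\Theta$ in which every block occurs. Each kernel is $\mathcal C^3$ with $mI\preceq\nabla^2K\preceq MI$, $m>0$. The step sizes satisfy $0<\underline\epsilon\le\epsilon\le\overline\epsilon<\min\{m/L,m/\rho\}$. Each triple has a fixed positive probability.
\end{assumption}

\noindent\rule{\textwidth}{1.2pt}\\
{\bf VBSCD.} Fix $x^0\in\dom F$. For $k=0,1,\dots$, draw $\theta_k\in\Theta$ independently of the past and set $x^{k+1}=T_{\theta_k}(x^k)$.\\[-4pt]
\rule{\textwidth}{1.2pt}

\smallskip
Classical randomized proximal coordinate descent, with the Euclidean kernel and one fixed step size, is a special case. Arbitrary time-dependent sequences of kernels, which~\cite{ZZ} allows, are not treated here.

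A realization of $\{x^k\}$ is called a \emph{run}. It \emph{converges linearly} if $\|x^k-\ox\|=O(\lambda^k)$ for some $\ox$ and some $\lambda\in(0,1)$. A \emph{word} $w$ is a finite, possibly empty, sequence of triples. We write $T_w$ for the corresponding composition of updates and $\PP(w)>0$ for the product of their probabilities. Assumptions~\ref{a1} and~\ref{a2} are in force throughout.

\subsection{Error bounds and their relationship}
In the next definition, $\Phi$ is $F$ or its restriction to a flat.

\begin{definition}[Level-set subdifferential error bound (LS-EB)~\cite{ZZ,ZDLZ}]
$\Phi$ satisfies LS-EB at $\ox$ if there are $\eta,\nu,c_0>0$ such that
\[
\dist\big(x,[\Phi\le\Phi(\ox)]\big)\le c_0\dist\big(0,\partial\Phi(x)\big)
\]
whenever $x\in\mathbb B(\ox;\eta)$ and $\Phi(\ox)<\Phi(x)<\Phi(\ox)+\nu$.
\end{definition}

\begin{definition}[Morse--Bott local minimum]
Let $G$ be $\mathcal C^2$ near a local minimum $\ox$. We call $\ox$ a Morse--Bott local minimum if the critical points of $G$ near $\ox$ form a $\mathcal C^1$ submanifold whose tangent space at $\ox$ is $\ker\nabla^2G(\ox)$.
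\end{definition}

For a smooth function and the limit of a run, the known implications are
\[
\mbox{Morse--Bott local minimum}\ \Longrightarrow\ \mbox{LS-EB}\ \Longrightarrow\ \mbox{linear convergence}.
\]
At a point already known to be a local minimum of a $\mathcal C^2$ function, the usual error bounds are equivalent to the Morse--Bott property~\cite{RB}. However, LS-EB also holds at every nondegenerate saddle. Moreover, gradient descent can converge linearly to a point where LS-EB fails (Example~\ref{ex:gd}). So for gradient descent neither arrow can be reversed. We show that for stochastic coordinate descent both can be reversed almost surely.

\subsection{Related works}
Linear convergence of randomized coordinate methods in expectation is known under strong convexity~\cite{Nes}, the Luo--Tseng error bound~\cite{PN} and the Polyak--{\L}ojasiewicz inequality~\cite{KNS}. Zhao and Zhu~\cite{ZZ} turned to a bound that holds only near one point. More recently, Yang, Jiang, Liu and Yue~\cite{YJLY} obtained almost sure rates under general local error bounds, and Yang~\cite{Y} proved almost sure finite length for nonsmooth Kurdyka--{\L}ojasiewicz functions. All of these are sufficiency results. We reprove the part that we need. In particular, we do not use the localization argument of~\cite{ZZ}, whose Lemma~4.1 passes from a bound in expectation to a deterministic bound.

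Necessity of error bounds was proved for gradient-type methods in~\cite{Zh,ZDLZ}, for fixed point iterations in~\cite{LTT}, and for random function iterations in~\cite{HLS}. These theorems assume a uniform contraction from all points of a region. The error bound at a point is then read off from the iteration started at that point. This approach gives no information when only one starting point is available.

For saddle avoidance, Chen, Li and Lu~\cite{CLL} treat every starting point that is not itself a strict saddle. They need continuously distributed step sizes, nondegenerate saddles and a condition on the unstable subspaces. Chen, Li and Li~\cite{CLL2} treat fixed step sizes, for nondegenerate saddles and almost every starting point. The results of~\cite{Lee,QMMZ} also use random initialization. Table~\ref{tab} summarizes the comparison.

\begin{table}[htbp]
\centering\small
\caption{Earlier results and this paper}\label{tab}
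\begin{tabular}{|l|p{5.4cm}|p{6.2cm}|}
\hline
{\bf Paper}&{\bf Hypothesis}&{\bf Conclusion}\\ \hline
\cite{PN,KNS,ZZ,YJLY}&An error bound&Linear convergence\\ \hline
\cite{Zh,ZDLZ,LTT,HLS}&Uniform contraction on a region&An error bound\\ \hline
\cite{CLL,CLL2}&Nondegenerate saddles, and random step sizes or a random start&The limit is not a strict saddle\\ \hline
This paper&Analytic $F$, and any one start with nonzero partial derivatives&Linear convergence $\Leftrightarrow$ LS-EB $\Leftrightarrow$ Morse--Bott local minimum. Otherwise the error is at least $c/k$. The limit is not a strict saddle.\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions and outline of this paper}
Our main result is Theorem~\ref{th:main}, which characterizes linear convergence of a single run for problem (P). Theorem~\ref{th:an} removes its side conditions for analytic objectives and scalar blocks. Theorem~\ref{th:ns} specializes it to nonsmooth penalties under strict complementarity. In these settings no hypothesis weaker than LS-EB can give linear convergence, and a linear rate almost surely implies that the limit is a local minimum.

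The proof compares a run with itself. By L\'evy's zero-one law, if a run converges in a certain manner, then fresh runs started at its late iterates do the same with probability close to one. Hence a single sequence of future updates works for both $x^k$ and $x^{k+1}$. This constrains the direction of $x^{k+1}-x^k$. These differences point along all the coordinate axes, so the constraint extends to the whole space.

Three ideas have earlier sources. Monotonicity of the Hessian quadratic form under linearized coordinate steps is used in~\cite{Lee,CLL}. The alternative between exponential and slow decay is familiar for deterministic evolution equations; see, for example,~\cite{GGH}. Our use of irreducibility is in the spirit of Furstenberg's theory of random matrix products~\cite{Fu}.

Section~\ref{s2} collects properties of the update maps. Section~\ref{s3} proves convergence and the gap between the two possible speeds. Section~\ref{s4} proves the main theorems and discusses their hypotheses.

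\section{Basic properties of Bregman type mappings and functions}\label{s2}
Since $\overline\epsilon<m/\rho$, subproblem~\eqref{eq:T} is strongly convex, so $T_\theta$ is single-valued. Put $a=(m-\overline\epsilon L)/(2\overline\epsilon)$.

\begin{lemma}[Global properties]\label{l:basic}
Let $\theta=(i,K,\epsilon)$ and $x^+=T_\theta(x)$, and let $\{x^k\}$ be any run.
\begin{itemize}
\item[\rm(i)] $F(x^+)\le F(x)-a\|x^+-x\|^2$.
\item[\rm(ii)] $\dist(0,\nabla_if(x^+)+\partial g_i(x_i^+))\le(L+M/\underline\epsilon)\|x^+-x\|$.
\item[\rm(iii)] $\sum_{s=t}^{t+\ell-1}\|x^{s+1}-x^s\|\le\big(\ell\,[F(x^t)-F(x^{t+\ell})]/a\big)^{1/2}$.
\item[\rm(iv)] If $\theta_t,\dots,\theta_{t+N-1}$ use each block once, then
\[
\dist^2(0,\partial F(x^{t+N}))\le C\,[F(x^t)-F(x^{t+N})].
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), compare $y=x^+$ with $y=x$ in~\eqref{eq:T} and apply the descent lemma to $f$. Statement (ii) follows from the optimality condition
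\begin{equation}\label{eq:opt}
0\in\nabla_if(x)+\partial g_i(x_i^+)+\epsilon^{-1}\big(\nabla_iK(x^+)-\nabla_iK(x)\big).
\end{equation}
Statement (iii) follows from (i) and the Cauchy--Schwarz inequality. For (iv), apply (ii) at the update of block $i$. During the remaining updates $x_i$ is unchanged, and $\nabla_if$ changes by at most $L$ times the path length. Now use (iii) and $\partial F=\nabla f+\prod_i\partial g_i$.
\end{proof}

For the rest of this section, $\cA=\ox+V$ is a flat and $G=F|_{\cA}$. We assume that $G$ is finite and $\mathcal C^3$ near $\ox$, with $\nabla G(\ox)=0$. Let $V_i=V\cap E_i$, let $P_i$ be the orthogonal projection onto $V_i$, and put
\[
H=\nabla^2G(\ox),\qquad q(v)=\langle v,Hv\rangle\quad(v\in V).
\]

\begin{lemma}[Local form of the updates]\label{l:local}
For each $\theta=(i,K,\epsilon)$ there is a $\mathcal C^1$ family of symmetric operators $B_\theta(x)$ on $V$ with the following properties for $x,x'\in\cA$ near $\ox$.
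\begin{itemize}
\item[\rm(i)] If $T_\theta(x)\in\cA$, then $T_\theta(x)=\hat T_\theta(x):=x-B_\theta(x)\nabla G(x)$.
\item[\rm(ii)] $cP_i\preceq B_\theta(x)\preceq CP_i$ and $B_\theta(x)\nabla^2G(x')B_\theta(x)\preceq B_\theta(x)$.
\item[\rm(iii)] Let $A_\theta=I-B_\theta(\ox)H$ be the derivative of $\hat T_\theta$ at $\ox$, and let $A_w$ be the product along a word $w$. If $w$ uses each block once, then $q(A_wv)\le q(v)-c\|Hv\|^2$ for all $v\in V$.
\end{itemize}
\end{lemma}
\begin{proof}
Restrict~\eqref{eq:T} to $y=x+s$ with $s\in V_i$. For small $s$, the gradient of this strongly convex function of $s$ is $P_i\nabla G(x)+Q(x,s)s$, where
\[
Q(x,s)=\int_0^1P_i\,\nabla^2\big((g+K/\epsilon)|_{\cA}\big)(x+\tau s)\,P_i\,d\tau
\]
is viewed as an operator on $V_i$. The map $Q$ is $\mathcal C^1$, and $Q\succeq(m/\epsilon-\rho)I$. By the implicit function theorem, the restricted minimizer $s(x)$ is $\mathcal C^1$ near $\ox$, with $s(\ox)=0$. Set $B_\theta(x)=Q(x,s(x))^{-1}P_i$. If the minimizer in~\eqref{eq:T} lies in $\cA$, it is also the restricted minimizer. This proves (i) and the first part of (ii).

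On $V_i$ we have $Q(\ox,0)-P_iHP_i\succeq(m/\epsilon-L)I\succ0$. By continuity, $P_i\nabla^2G(x')P_i\preceq Q(x,s(x))$. This gives the second part of (ii).

With $B=B_\theta(\ox)$, statement (ii) yields
\[
q(A_\theta v)=q(v)-2\langle Hv,BHv\rangle+\langle BHv,HBHv\rangle\le q(v)-c\|P_iHv\|^2
\]
and $\|A_\theta v-v\|\le C\|P_iHv\|$. Let $w$ use the blocks $i_0,\dots,i_{N-1}$, and let $v^0=v,\dots,v^N=A_wv$ be the successive images of $v$. The last inequality gives $\|Hv\|\le C\sum_l\|P_{i_l}Hv^l\|$. Summing the decreases of $q$ proves (iii).
\end{proof}

The following facts are known~\cite{ZDLZ,RB}. We include the short proofs.

\begin{lemma}\label{l:eb}
\begin{itemize}
\item[\rm(i)] Let $\Phi$ be $F$ or its restriction to any flat. If $\Phi$ satisfies LS-EB at a point $\hat x$, then $\Phi(x)-\Phi(\hat x)\le C\dist^2(0,\partial\Phi(x))$ for all $x\in\dom\Phi$ near $\hat x$.
\item[\rm(ii)] Let $\cM\ni\ox$ be a $\mathcal C^1$ submanifold of $\cA$ that consists of critical points of $G$, with tangent space $\cT$ at $\ox$. If $H\succeq0$ and $\ker H\subset\cT$, then $\ox$ is a Morse--Bott local minimum of $G$, and $G$ satisfies LS-EB at $\ox$.
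\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $\Phi(x)>\Phi(\hat x)$. Let $y$ be a point of $[\Phi\le\Phi(\hat x)]$ nearest to $x$, and let $\xi\in\partial\Phi(x)$. Semi-convexity gives
\[
\Phi(x)-\Phi(\hat x)\le\Phi(x)-\Phi(y)\le\|\xi\|\,\|x-y\|+\tfrac{L+\rho}2\|x-y\|^2,
\]
and LS-EB gives $\|x-y\|\le c_0\|\xi\|$.

(ii) Differentiating $\nabla G=0$ along $\cM$ gives $\cT\subset\ker H$, so the two spaces coincide. Also $G$ is constant on $\cM$ near $\ox$. For $x$ near $\ox$, let $y$ be a nearest point of $\cM$. The vector $x-y$ is normal to $\cM$ at $y$, so it makes a small angle with $\cT^\perp$, where $H$ is positive definite. Hence $\langle x-y,\nabla^2G(z)(x-y)\rangle\ge c\|x-y\|^2$ for all $z\in[y,x]$. Integration along this segment gives
\[
G(x)-G(\ox)\ge\tfrac c2\|x-y\|^2,\qquad\|\nabla G(x)\|\ge c\|x-y\|.
\]
Both claims follow.
\end{proof}

\section{Convergence analysis for VBSCD}\label{s3}
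Divide the iterations into consecutive groups of $N$. Call a group a \emph{sweep} if it uses each block once. The groups are sweeps independently, each with the same positive probability. By Hoeffding's inequality, a given window of $\ell$ iterations contains fewer than $c\ell$ sweeps with probability at most $Ce^{-c\ell}$. The Borel--Cantelli lemma shows that almost every run has the following property.

\medskip
\noindent{\bf Property (S).} For each $\beta>0$, all large $t$ and all $\ell\ge t^\beta$, the iterations $t,\dots,t+\ell-1$ contain at least $c\ell$ sweeps.
\medskip

Put $\Delta_k=F(x^k)-\lim_tF(x^t)$. If $\Delta_k=0$, then the run is constant from time $k$ on. For $t$ and $\ell$ as in Property (S), apply Lemma~\ref{l:basic}(iv) to the sweep with the smallest decrease of $F$. This gives
\begin{equation}\label{eq:window}
\dist^2(0,\partial F(x^s))\le C\Delta_t/\ell\qquad\mbox{for some }s\in(t,t+\ell].
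\end{equation}
Lemma~\ref{l:basic}(iii), applied on the intervals $[2^jk,2^{j+1}k]$, gives
\begin{equation}\label{eq:dyadic}
\sum_{s\ge k}\|x^{s+1}-x^s\|\le\sum_{j\ge0}\big(2^jk\,\Delta_{2^jk}/a\big)^{1/2}\qquad(k\ge1).
\end{equation}
In the rest of this section, constants may depend on the run. The next proposition is of known type; compare~\cite{YJLY,Y}.

\begin{proposition}[Convergence and sufficiency of LS-EB]\label{p:conv}
Consider a run with Property {\rm(S)}.
\begin{itemize}
\item[\rm(i)] It converges to a critical point $\ox$ of $F$, and $\|x^k-\ox\|=O(k^{-\beta})$ for some $\beta>0$.
\item[\rm(ii)] If $\Delta_k\le C\dist^2(0,\partial F(x^k))$ for all large $k$, then it converges linearly. This holds in particular if $F$ satisfies LS-EB at $\ox$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We use the {\L}ojasiewicz inequality of~\cite[Theorem 3.1]{BDL}. If $F$ is subanalytic and continuous on its closed domain, then near each critical point $\hat x$ we have $|F(x)-F(\hat x)|^\gamma\le C\dist(0,\partial F(x))$ for some $\gamma\in(0,1)$. Near a noncritical point this holds because $\partial F$ has closed graph.

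The cluster set of the run is compact, and $F$ is constant on it. A finite cover gives $\mu\in(0,1)$ with $\Delta_k^{1+\mu}\le C\dist^2(0,\partial F(x^k))$ for all large $k$. By~\eqref{eq:window} with $\ell=t$, we get $\Delta_{2t}^{1+\mu}\le C\Delta_t/t$. So $b_j=2^{j/\mu}\Delta_{2^j}$ satisfies $b_{j+1}^{1+\mu}\le Cb_j$ for large $j$, and is therefore bounded. Thus $\Delta_k=O(k^{-1/\mu})$. Now~\eqref{eq:dyadic} gives convergence, with $\beta=(1/\mu-1)/2$. The limit is critical by~\eqref{eq:window}.

(ii) By Lemma~\ref{l:basic}(iv), every late sweep starting at a time $t$ satisfies $\Delta_{t+N}\le C(\Delta_t-\Delta_{t+N})$. So it multiplies $\Delta$ by a factor at most $C/(1+C)$. By Property (S), $\Delta_k$ decays geometrically, and by Lemma~\ref{l:basic}(i) so do the step lengths. The last assertion follows from Lemma~\ref{l:eb}(i).
\end{proof}

A run carries no information about directions in which it has stopped moving. This leads to the following notions.

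\begin{definition}\label{d:reg}
Let a run converge to a critical point $\ox$. Let $V$ be spanned by the vectors $e_j$ of those coordinates that change infinitely often.
\begin{itemize}
\item[(i)] The \emph{moving flat} of the run is $\cA=\ox+V$. We put $G=F|_{\cA}$.
\item[(ii)] The run is \emph{regular} if $G$ is finite and $\mathcal C^3$ near $\ox$.
\item[(iii)] A regular run is \emph{irreducible} if no proper subspace of $V$ is invariant under all $A_\theta$ and contains a nonzero vector of every $V_i\ne\{0\}$.
\end{itemize}
\end{definition}

All late iterates lie in $\cA$. For a regular run and $x\in\cA$ near $\ox$, the projection onto $V$ of any subgradient of $F$ at $x$ equals $\nabla G(x)$. Hence
\begin{equation}\label{eq:proj}
\|\nabla G(x)\|\le\dist(0,\partial F(x)).
\end{equation}
In particular $\nabla G(\ox)=0$, so the notation of Section~\ref{s2} applies.

\begin{remark}\label{r:irr}
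With scalar blocks, every regular run is irreducible, because the spaces $V_i\neq\{0\}$ are lines that span $V$.

For larger blocks, here is a sufficient condition when the kernel is Euclidean and $g$ vanishes near $\ox$, so that $A_\theta=I-\epsilon P_iH$. Suppose that each diagonal block of $H$ has simple eigenvalues. Join eigenvectors $\xi,\xi'$ of different diagonal blocks when $\langle\xi,H\xi'\rangle\ne0$. If this graph is connected, the run is irreducible. Indeed, an invariant subspace meets each $V_i$ in a span of such eigenvectors. If it contains $\xi$, it contains every $P_jH\xi$, and hence every neighbor of $\xi$.
\end{remark}

\begin{proposition}[There is no intermediate speed]\label{p:gap}
A regular run with Property {\rm(S)} either converges linearly or satisfies $\liminf_kk\|x^k-\ox\|>0$.
\end{proposition}
\begin{proof}
Put $r_k=\|x^k-\ox\|$. We have $q(v)\le\|H^+\|\,\|Hv\|^2$ and $H(x^k-\ox)=\nabla G(x^k)+O(r_k^2)$. So Taylor's formula gives a constant $C_1$ with
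\begin{equation}\label{eq:cubic}
\Delta_k\le C_1\big(\|\nabla G(x^k)\|^2+r_k^3\big)\qquad\mbox{for all large }k.
\end{equation}
Put $\Lambda=35C_1$, and call a time $t$ \emph{slow} if $0<\Delta_t\le\Lambda r_t^3$. If there are only finitely many slow times, then $\Delta_k\le2C_1\|\nabla G(x^k)\|^2$ for large $k$. In that case the run converges linearly, by~\eqref{eq:proj} and Proposition~\ref{p:conv}(ii).

Otherwise let $t$ be a large slow time, and set $\ell=\lfloor a/(4\Lambda r_t)\rfloor$. Lemma~\ref{l:basic}(iii) gives $\|x^s-x^t\|\le r_t/2$ for $t\le s\le t+\ell$. Hence
\begin{equation}\label{eq:half}
r_t/2\le r_s\le3r_t/2\qquad(t\le s\le t+\ell).
\end{equation}
By Proposition~\ref{p:conv}(i), $\ell\ge t^{\beta/2}$. So~\eqref{eq:window} provides $s\in(t,t+\ell]$ with $\|\nabla G(x^s)\|^2\le C\Lambda r_t^3/\ell\le r_t^3$. By~\eqref{eq:cubic} and~\eqref{eq:half},
\[
\Delta_{t+\ell}\le\Delta_s\le\tfrac{35}8C_1r_t^3\le\Lambda r_{t+\ell}^3 .
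\]
Also $\Delta_{t+\ell}>0$, because $r_{t+\ell}>0$. Thus $t+\ell$ is slow.

Repeating this step gives slow times $t_0<t_1<\cdots$ with $t_j-t_{j-1}\ge a/(8\Lambda r_{t_{j-1}})$. For $j\ge1$ and $t_j\le k\le t_{j+1}$, inequality~\eqref{eq:half} gives $r_k\ge r_{t_{j-1}}/4$. Therefore $kr_k\ge a/(32\Lambda)$.
\end{proof}

\section{Linear convergence of VBSCD}\label{s4}
We first set up a countable family of events. The set of points $T_w(x^0)$ is countable, and so is the family of flats through them. For such a flat $\cA$, let $Z$ be the set of points of $\cA\cap[F\le F(x^0)]$ near which $F|_\cA$ is finite and $\mathcal C^3$, and at which its gradient vanishes.

The restriction of $F$ to a closed ball has bounded subanalytic graph. It is therefore definable in the o-minimal structure $\RR_{\rm an}$. So are the subsets of $Z$ on which the Hessian of $F|_\cA$ has a given rank. Every definable set is a finite disjoint union of embedded $\mathcal C^1$ submanifolds~\cite{DM}. We fix a partition of $Z$ into finitely many such submanifolds, each with constant Hessian rank, and call them \emph{strata}.

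\begin{definition}
Fix a flat $\cA$ as above, a stratum $\cM$, and $\beta,\delta>0$. A sequence $\omega=(\omega_0,\omega_1,\dots)$ of triples is \emph{admissible for $y$} if the points $y^0=y$, $y^{t+1}=T_{\omega_t}(y^t)$ all lie in $\cA$, converge to some $y^\infty\in\cM$, and satisfy
\[
\|y^t-y^\infty\|\le\delta_t:=\delta(1+t)^{-\beta}\qquad\mbox{for all }t\ge0.
\]
Let $h(y)$ be the probability that $(\theta_0,\theta_1,\dots)$ is admissible for $y$.
\end{definition}

\begin{lemma}\label{l:levy}
Almost every run has the following property, for all $\cA$, $\cM$ and all rational $\beta,\delta>0$. If the run eventually lies in $\cA$ and converges to $\ox\in\cM$ with $\|x^k-\ox\|=o(k^{-\beta})$, then $h(T_w(x^k))\to1$ for every word $w$.
\end{lemma}
\begin{proof}
By countability we may fix $\cA,\cM,\beta,\delta$. Since $\delta_t$ decreases, if a concatenation $w\omega$ is admissible for $y$, then $\omega$ is admissible for $T_w(y)$. Hence
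\begin{equation}\label{eq:h}
\PP(w)\big[1-h(T_w(y))\big]\le1-h(y).
\end{equation}
For the same reason, the events $\mathcal E_k=\{(\theta_k,\theta_{k+1},\dots)\mbox{ is admissible for }x^k\}$ increase with $k$. Let $\mathcal F_k$ be generated by $\theta_0,\dots,\theta_{k-1}$. For $k\ge j$,
\[
h(x^k)=\PP(\mathcal E_k\mid\mathcal F_k)\ge\PP(\mathcal E_j\mid\mathcal F_k).
\]
By L\'evy's zero-one law, the right side tends almost surely to the indicator of $\mathcal E_j$. So $h(x^k)\to1$ almost surely on $\bigcup_j\mathcal E_j$. This union contains every run described in the lemma. Now apply~\eqref{eq:h}.
\end{proof}

Let $\pi>0$ be the smallest probability of drawing a given block. Divide $\{0,1,2,\dots\}$ into consecutive \emph{epochs} $J_j=[\tau_j,\tau_{j+1})$, $j\ge1$, with $\tau_1=0$ and lengths
\[
\ell_j=N+\lceil(2/\pi)\log j\rceil.
\]
Let $\mathcal G$ be the set of sequences that use every block in every epoch. Epoch $j$ misses some block with probability less than $1$ and at most $Nj^{-2}$. The epochs are independent, so $\PP(\mathcal G)>0$.

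The next proposition is deterministic. It is essential that its estimates are uniform in the distance between the two starting points, which may be far smaller than $\delta$.

\begin{proposition}[Two runs driven by the same updates]\label{p:two}
Fix $\cA$, $\cM$, $\ox\in\cM$ and $\beta>0$. Let $G$, $H$, $q$ be as in Section~\ref{s2}, and let $\cT$ be the tangent space of $\cM$ at $\ox$. There is a constant $C_*$ such that, for every $\zeta>0$ and all sufficiently small $\delta$, the following holds. If some $\omega\in\mathcal G$ is admissible for both $y,\tilde y\in\cA\cap\mathbb B(\ox;\delta)$, then $d=\tilde y-y$ satisfies
\begin{itemize}
\item[\rm(i)] $q(d)\ge-\zeta\|d\|^2$;
\item[\rm(ii)] $\dist(d,\cT)\le C_*\|Hd\|+\zeta\|d\|$, provided that $\beta=4$ and $H\succeq0$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $d\ne0$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\zeta,\delta,\omega,y,\tilde y$. Both runs stay in $\mathbb B(\ox;3\delta)$, so Lemma~\ref{l:local} applies to all their steps. Put
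\[
d^t=\tilde y^t-y^t,\qquad z^t=\nabla G(\tilde y^t)-\nabla G(y^t),\qquad B_t=B_{\omega_t}(y^t),\qquad H_*=\nabla^2G(y^\infty).
\]
The operator $H_*=H+O(\delta)$ has the same rank as $H$. So for small $\delta$ we have $\|H_*^+\|\le C$, and $H_*\succeq0$ if $H\succeq0$.

\smallskip
\emph{Step 1: recursions for the differences.} Both limits are critical points of $G$. Hence the gradients at time $t$ and the steps $s^t=y^{t+1}-y^t$, $\tilde s^t=\tilde y^{t+1}-\tilde y^t$ are $O(\delta_t)$. Taylor's formula also gives
\begin{equation}\label{eq:z}
z^t=H_*d^t+O\big((\delta_t+\|d^t\|)\|d^t\|\big).
\end{equation}
Since $B_\theta$ is Lipschitz near $\ox$,
\begin{equation}\label{eq:drec}
d^{t+1}-d^t=\tilde s^t-s^t=-B_tz^t+O(\delta_t\|d^t\|).
\end{equation}
In particular $\tilde s^t-s^t=O(\|d^t\|)$. Let $H_t$ and $\tilde H_t$ be the averages of $\nabla^2G$ over $[y^t,y^{t+1}]$ and $[\tilde y^t,\tilde y^{t+1}]$. Then $H_t=H_*+O(\delta_t)$ and $\tilde H_t-H_t=O(\|d^t\|)$. Therefore
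\begin{equation}\label{eq:zrec}
z^{t+1}-z^t=H_t(\tilde s^t-s^t)+(\tilde H_t-H_t)\tilde s^t=-H_*B_tz^t+O(\delta_t\|d^t\|).
\end{equation}
Write $z^t=u^t+v^t$ with $u^t\in\operatorname{range}H_*$ and $v^t\in\ker H_*$. Put $\sigma_t=\|v^t\|+\delta_t\|d^t\|$. Then~\eqref{eq:drec} and~\eqref{eq:zrec} give
\begin{equation}\label{eq:urec}
u^{t+1}=u^t-H_*B_tu^t+O(\sigma_t),\qquad\|d^{t+1}-d^t\|\le C(\|u^t\|+\sigma_t).
\end{equation}

We have two bounds on the error term:
\begin{equation}\label{eq:sigma}
\sigma_t\le C\sqrt{\delta_t}\,\|d^t\|,\qquad\qquad\sigma_t\le C\sum_{s\ge t}\delta_s\|d^s\|.
\end{equation}
The first follows from~\eqref{eq:z} if $\|d^t\|\le\sqrt{\delta_t}$, and from $z^t=O(\delta_t)$ otherwise. The second holds because $v^t\to0$ and, by~\eqref{eq:zrec}, $v^{t+1}-v^t=O(\delta_t\|d^t\|)$.

\smallskip
\emph{Step 2: one epoch.} Put $p(u)=\langle u,H_*^+u\rangle$, and let $i_t$ be the block of $\omega_t$. For $u\in\operatorname{range}H_*$, Lemma~\ref{l:local}(ii) gives
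\begin{equation}\label{eq:p}
p(u-H_*B_tu)=p(u)-2\langle u,B_tu\rangle+\langle B_tu,H_*B_tu\rangle\le p(u)-c\|P_{i_t}u\|^2 .
\end{equation}
Define
\[
p_j=p(u^{\tau_j}),\qquad U_j=\max_{\tau_j\le t\le\tau_{j+1}}\|u^t\|,\qquad S_j=\sum_{t\in J_j}\sigma_t,\qquad X_j=\sum_{t\in J_j}\|P_{i_t}u^t\|^2 .
\]
Note that $|p_j|\le CU_j^2$ and $|p_{j+1}|\le CU_j^2$. By~\eqref{eq:urec} and~\eqref{eq:p},
\[
p_{j+1}\le p_j-cX_j+CU_jS_j.
\]
The total variation of $u^t$ over $[\tau_j,\tau_{j+1}]$ is at most $C(\sqrt{\ell_jX_j}+S_j)$. Each block $i$ is used at some $t\in J_j$, and at that time $\|P_iu^t\|\le\sqrt{X_j}$. Hence $U_j\le C(\sqrt{\ell_jX_j}+S_j)$. Combining these bounds with Young's inequality gives a constant $c_1>0$ such that
\begin{equation}\label{eq:epoch}
p_{j+1}\le p_j-c_1U_j^2/\ell_j+C\ell_jS_j^2 .
\end{equation}
From~\eqref{eq:urec} we also have
\begin{equation}\label{eq:len}
\sum_{t\in J_j}\|d^{t+1}-d^t\|\le C(\ell_jU_j+S_j).
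\end{equation}

\smallskip
\emph{Step 3: proof of} (i). By~\eqref{eq:z}, $p_1=q(d)+O(\delta\|d\|^2)$. If (i) fails and $\delta$ is small, then $p_1\le-\frac\zeta2\|d\|^2$. We show that $p_j$ is then decreasing in $j$. This contradicts $u^t\to0$.

Put $R_j=\max_{t\le\tau_{j+1}}\|d^t\|$, so that $R_0=\|d\|$. For $t\in J_j$ we have $1+t\ge j$. Also $\ell_j^4j^{-\beta/2}$ is bounded. So the first bound in~\eqref{eq:sigma} gives
\begin{equation}\label{eq:S}
S_j\le C\sqrt\delta\,\ell_j^{-3}R_j .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
p_j<0\qquad\mbox{and}\qquad R_{j-1}\le\Gamma\ell_j^2\sqrt{-p_j}.
\end{equation}
Here $\Gamma\ge\max\{1,\sqrt{2/\zeta}\}$ is a constant, chosen below independently of $\delta$. The case $j=1$ is clear.

Assume~\eqref{eq:ind} for some $j$. For small $\delta$, inequalities~\eqref{eq:len} and~\eqref{eq:S} give
\[
R_j\le2R_{j-1}+C\ell_jU_j\le C\Gamma\ell_j^2U_j,\qquad\mbox{and so}\qquad S_j\le C\Gamma\sqrt\delta\,U_j/\ell_j .
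\]
If $\Gamma\sqrt\delta$ is below a fixed threshold, then~\eqref{eq:epoch} and~\eqref{eq:len} become
\[
p_{j+1}\le p_j-\frac{c_1U_j^2}{2\ell_j},\qquad R_j-R_{j-1}\le C\ell_jU_j,
\]
with $C$ independent of $\Gamma$. Since $\sqrt{-p_{j+1}}\le CU_j$, it follows that
\[
\sqrt{-p_{j+1}}-\sqrt{-p_j}\ge\frac{p_j-p_{j+1}}{2\sqrt{-p_{j+1}}}\ge\frac{cU_j}{\ell_j}\ge\frac{R_j-R_{j-1}}{C_2\,\ell_j^2},
\]
with $C_2$ independent of $\Gamma$. Choose $\Gamma\ge C_2$, and then choose $\delta$ small. Adding the last inequality to~\eqref{eq:ind} gives $R_j\le\Gamma\ell_j^2\sqrt{-p_{j+1}}$. As $\ell_j\le\ell_{j+1}$, the induction is complete. It also shows $p_{j+1}<p_j$ for all $j$, which proves (i).

\smallskip
\emph{Step 4: proof of} (ii). Now $H_*\succeq0$, so $0\le p_j\le CU_j^2$. Put $R=\sup_t\|d^t\|<\infty$ and $Y=\|z^0\|+\delta R$. Since $\beta=4$, the second bound in~\eqref{eq:sigma} gives $S_j\le CY\ell_jj^{-3}$. By~\eqref{eq:epoch},
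\[
p_{j+1}\le(1-c/\ell_j)\,p_j+CY^2\ell_j^3j^{-6},\qquad p_1\le CY^2 .
\]
We have $(1+1/j)^4(1-c/\ell_j)\le1$ for large $j$, and $\sum_j\ell_j^3j^{-2}<\infty$. Hence $j^4p_j\le CY^2$ for all $j$. Using~\eqref{eq:epoch} again,
\[
U_j^2\le C\ell_jp_j+C\ell_j^2S_j^2\le CY^2\ell_jj^{-4}.
\]
Summing~\eqref{eq:len} over $j$ gives
\[
\sum_{t\ge0}\|d^{t+1}-d^t\|\le CY=C(\|z^0\|+\delta R).
\]
For small $\delta$ this implies $R\le C\|d\|$. Since $z^0=Hd+O(\delta\|d\|)$, the limit $d^\infty=\tilde y^\infty-y^\infty$ satisfies
\[
\|d^\infty-d\|\le C\|Hd\|+C\delta\|d\|.
\]
Finally, $y^\infty$ and $\tilde y^\infty$ lie on the $\mathcal C^1$ submanifold $\cM$, within $2\delta$ of $\ox$. So $\dist(d^\infty,\cT)\le o(1)\|d^\infty\|\le o(1)\|d\|$, uniformly as $\delta\to0$. This proves (ii).
\end{proof}

\subsection{LS-EB is necessary and sufficient along a single run}

\begin{theorem}[Characterization of linear convergence]\label{th:main}
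Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $x^0\in\dom F$ be arbitrary. Almost surely the run converges to a critical point $\ox$ of $F$ and has the following property. If the run is regular and irreducible, and $G$ is the restriction of $F$ to its moving flat, then $\nabla^2G(\ox)\succeq0$ and the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $G$ satisfies LS-EB at $\ox$.
\item[\rm(b)] The run converges linearly.
\item[\rm(c)] $F(x^k)-F(\ox)=o(k^{-3})$.
\item[\rm(d)] $\liminf_kk\|x^k-\ox\|=0$.
\item[\rm(e)] $\ox$ is a Morse--Bott local minimum of $G$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a run that has Property (S) and the property in Lemma~\ref{l:levy}. It converges to a critical point by Proposition~\ref{p:conv}. Suppose that it is regular and irreducible. If $V=\{0\}$, all statements hold trivially, so assume $V\ne\{0\}$.

The implication (e)$\Rightarrow$(a) is Lemma~\ref{l:eb}(ii). Next, (a)$\Rightarrow$(b) follows from Lemma~\ref{l:eb}(i), \eqref{eq:proj} and Proposition~\ref{p:conv}(ii). Smoothness of $G$ gives (b)$\Rightarrow$(c), inequality~\eqref{eq:dyadic} gives (c)$\Rightarrow$(d), and Proposition~\ref{p:gap} gives (d)$\Rightarrow$(b). It remains to prove $H\succeq0$ and (b)$\Rightarrow$(e).

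\smallskip
\emph{Test directions.} The moving flat $\cA$ passes through an iterate, so it belongs to our countable family. The limit $\ox$ lies in one of its strata $\cM$. For each $i$ with $V_i\ne\{0\}$, infinitely many steps $x^{k+1}-x^k$ are nonzero vectors of $V_i$. Choose a subsequence of these times along which
\[
\frac{x^{k+1}-x^k}{\|x^{k+1}-x^k\|}\to v_i\in V_i,\qquad\|v_i\|=1 .
\]
Let $\mathcal V$ be the set of all vectors $A_wv_i$, where $w$ ranges over all words. It is mapped into itself by every $A_\theta$. By irreducibility, it spans $V$.

Fix $v=A_wv_i\in\mathcal V$, a rational $\beta>0$ with $\|x^k-\ox\|=o(k^{-\beta})$, and $\zeta>0$. Take a rational $\delta$ small enough for Proposition~\ref{p:two}. For $k$ in the subsequence of block $i$, put
\[
y_k=T_w(x^k),\qquad\tilde y_k=T_w(x^{k+1}).
\]
Apply Lemma~\ref{l:levy} to $w$ and its prefixes. Since $h$ vanishes off $\cA$, all intermediate points of these two compositions lie in $\cA$ for large $k$. By Lemma~\ref{l:local}(i), we may then replace $T_w$ by the $\mathcal C^1$ map $\hat T_w$, which fixes $\ox$. Hence
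\[
y_k\to\ox,\qquad\tilde y_k\to\ox,\qquad\frac{\tilde y_k-y_k}{\|x^{k+1}-x^k\|}\to v .
\]
Moreover $h(y_k)\to1$ and $h(\tilde y_k)\to1$, while $\PP(\mathcal G)>0$. So for large $k$ some $\omega\in\mathcal G$ is admissible for both $y_k$ and $\tilde y_k$. Apply Proposition~\ref{p:two}(i), normalize, let $k\to\infty$, and then let $\zeta\to0$. We obtain
\begin{equation}\label{eq:qpos}
q(v)\ge0\qquad\mbox{for all }v\in\mathcal V .
\end{equation}

\emph{Positivity of $H$.} Let $W=A_{w_0}$ for a word $w_0$ that uses each block once. For $v\in\mathcal V$, Lemma~\ref{l:local}(iii) and~\eqref{eq:qpos} give
\[
c\sum_{j\ge0}\|HW^jv\|^2\le q(v).
\]
Since $\mathcal V$ spans $V$, it follows that $HW^j\to0$. For every $v\in V$ we then have
\[
q(v)\ge q(W^jv)=\langle HW^jv,H^+HW^jv\rangle\to0 .
\]
Thus $H\succeq0$.

\smallskip
\emph{Proof of} (b)$\Rightarrow$(e). If the run converges linearly, we may take $\beta=4$ above. The same passage to the limit in Proposition~\ref{p:two}(ii) gives
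\[
\dist(v,\cT)\le C_*\|Hv\|\qquad\mbox{for all }v\in\mathcal V .
\]
Therefore $\dist(W^jv,\cT)\to0$ for every $v\in\mathcal V$, and by linearity for every $v\in V$. If $v\in\ker H$, then $Wv=v$, so $v\in\cT$. Hence $\ker H\subset\cT$, and Lemma~\ref{l:eb}(ii) gives (e).
\end{proof}

\subsection{Analytic objectives}
In this subsection all blocks are scalar, and $F$ is finite and real-analytic on an open box $U$ that contains $X=[F\le F(x^0)]$. Every run that converges to a critical point is then regular and irreducible. We show that the moving flat can be identified in advance.

For $I\subset\{1,\dots,n\}$, let $\RR^I$ be the span of $\{e_j\mid j\in I\}$. Call a flat $x+\RR^I$ \emph{invariant} if $\nabla_jF$ vanishes on $U\cap(x+\RR^I)$ for all $j\notin I$. The intersection of two invariant flats through $x$ is invariant. So there is a smallest invariant flat through $x\in U$, which we denote by $\cA(x)$. If no partial derivative of $F$ vanishes at $x$, then $\cA(x)=\RR^n$.

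\begin{theorem}[Every starting point]\label{th:an}
In the setting of this subsection, let $G$ be the restriction of $F$ to $\cA(x^0)$. Almost surely the run converges to a critical point $\ox$ of $F$ with $\nabla^2G(\ox)\succeq0$, and exactly one of the following holds.
\begin{itemize}
\item[\rm(i)] $G$ satisfies LS-EB at $\ox$, the point $\ox$ is a Morse--Bott local minimum of $G$, and the run converges linearly.
\item[\rm(ii)] $G$ does not satisfy LS-EB at $\ox$, and
\[
\liminf_kk\|x^k-\ox\|>0,\qquad\limsup_kk^3\big[F(x^k)-F(\ox)\big]>0 .
\]
\end{itemize}
If no partial derivative of $F$ vanishes at $x^0$, then $G=F$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, it suffices to show that the moving flat is almost surely $\cA(x^0)$.

\smallskip
\emph{Step 1: $\cA(x^k)=\cA(x^0)$ for all $k$.} Let $x\in X$, $\theta=(i,K,\epsilon)$ and $x^+=T_\theta(x)$. We have $x^+\ne x$ if and only if $\nabla_iF(x)\ne0$. In that case~\eqref{eq:opt} gives
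\begin{equation}\label{eq:nostop}
|\nabla_iF(x^+)|\ge(m/\epsilon-L)\|x^+-x\|>0 .
\end{equation}
So both $\cA(x)$ and $\cA(x^+)$ have $e_i$ as a direction, and each contains both points. By minimality they are equal.

\smallskip
\emph{Step 2: words of bounded length leave analytic zero sets.} Fix a compact box $Q$ with nonempty interior and $X\subset Q\subset U$. Let $\phi$ be analytic on $U$. There is an integer $\kappa$ such that, on the intersection of $Q$ with any line parallel to an axis, $\phi$ has at most $\kappa$ zeros or vanishes identically. This holds because the finite members of a definable family of sets have bounded cardinality~\cite{DM}.

For a list $(j_1,\dots,j_l)$ of distinct indices, put $Q_r(x)=Q\cap(x+\RR^{\{j_1,\dots,j_r\}})$, so that $Q_0(x)=\{x\}$. Call the list a \emph{chain at} $x\in X$ if $\nabla_{j_r}F\not\equiv0$ on $Q_{r-1}(x)$ for $r=1,\dots,l$.

\emph{Claim.} For each list and each $\phi$ analytic on $U$, there is a bound $b$ with the following property. If the list is a chain at $x\in X$ and $\phi\not\equiv0$ on $Q_l(x)$, then $\phi(T_w(x))\ne0$ for some word $w$ of length at most $b$ that uses only $j_1,\dots,j_l$.

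We use induction on $l$. For $l=0$, take the empty word. For $l\ge1$, put $j=j_l$, choose distinct numbers $c_0,\dots,c_\kappa$ in the $j$th side of $Q$, and define on $U$ the analytic function
\[
\psi(y)=\nabla_jF(y)\cdot\sum_{r=0}^\kappa\phi\big(y+(c_r-y_j)e_j\big)^2 .
\]
The first factor is not identically zero on $Q_{l-1}(x)$, because the list is a chain. Neither is the second, by the choice of $\kappa$. Both are analytic, so $\psi\not\equiv0$ on $Q_{l-1}(x)$. The induction hypothesis gives a word $w$ of bounded length such that $y=T_w(x)$ satisfies $\psi(y)\ne0$.

Thus $\nabla_jF(y)\ne0$, and $\phi\not\equiv0$ on $Q\cap(y+\RR e_j)$. Let $\theta$ be a triple for coordinate $j$. By~\eqref{eq:nostop} and Lemma~\ref{l:basic}(i), $F$ decreases strictly along $y,T_\theta(y),\dots,T_\theta^\kappa(y)$. These are $\kappa+1$ distinct points of $Q\cap(y+\RR e_j)$, so $\phi$ is nonzero at one of them. This proves the claim.

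\smallskip
\emph{Step 3: no direction of $\cA(x^0)$ stops moving.} Take a chain at $x^k$ that cannot be extended. By the identity theorem, the flat through $x^k$ spanned by its indices is invariant. So by Step 1 the chain contains every index $j$ for which $e_j$ is a direction of $\cA(x^0)$.

Fix such a $j$. Apply the claim with $\phi=\nabla_jF$ to the part of the chain before $j$, and append an update of coordinate $j$. We get a word that, started at $x^k$, changes coordinate $j$. There are only finitely many lists, so its length is bounded independently of $x^k$. Hence, given the past, coordinate $j$ changes within a fixed number of iterations with probability bounded away from zero. Almost surely it changes infinitely often. By Step 1, the remaining coordinates never change.
\end{proof}

The rates in~\cite{ZZ} are stated in expectation. The converse also holds in that form.

\begin{corollary}
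In the setting of Theorem~\ref{th:an}, suppose that $\mathbb E[F(x^k)-F(\ox)]=o(k^{-3})$ for the given starting point. Then alternative {\rm(i)} holds almost surely.
\end{corollary}
\begin{proof}
By~\eqref{eq:dyadic} and Jensen's inequality, $\mathbb E\|x^k-\ox\|=o(1/k)$. Fatou's lemma gives $\liminf_kk\|x^k-\ox\|=0$ almost surely.
\end{proof}

\subsection{Nonsmooth penalties}
Under strict complementarity, the conclusions pass from the moving flat to $F$ itself.

\begin{theorem}[Separable nonsmooth penalties]\label{th:ns}
Let all blocks be scalar, and let $x^0\in\dom F$ be arbitrary. Consider the event that each coordinate $i$ satisfies one of the following conditions at the limit $\ox$:
\begin{itemize}
\item[\rm(1)] $-\nabla_if(\ox)\in\operatorname{int}\partial g_i(\ox_i)$;
\item[\rm(2)] $g_i$ is finite and $\mathcal C^3$ near $\ox_i$, and $x_i^k$ is not eventually constant.
\end{itemize}
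Almost surely on this event, the run converges linearly if and only if $F$ satisfies LS-EB at $\ox$. In that case $\ox$ is a local minimum of $F$. Otherwise $\liminf_kk\|x^k-\ox\|>0$.
\end{theorem}
\begin{proof}
Let $I$ be the set of coordinates that satisfy (1). The map $t\mapsto\partial g_i(t)+\rho t$ is monotone. So for $i\in I$ and $x$ near $\ox$,
\begin{equation}\label{eq:sharp}
x_i\ne\ox_i\quad\Longrightarrow\quad\dist\big(0,\nabla_if(x)+\partial g_i(x_i)\big)\ge c .
\end{equation}
By Lemma~\ref{l:basic}(ii), every late update of a coordinate $i\in I$ sets $x_i=\ox_i$. Hence the moving flat is $\cA=\{x\mid x_i=\ox_i\mbox{ for }i\in I\}$. The run is regular, and it is irreducible by Remark~\ref{r:irr}. So Theorem~\ref{th:main} applies and gives the last assertion.

If $F$ satisfies LS-EB at $\ox$, then the run converges linearly by Proposition~\ref{p:conv}(ii). Conversely, suppose that it converges linearly. Then $G$ satisfies LS-EB at $\ox$ and has a local minimum there. On $\cA$, the error bound for $F$ follows from that for $G$ and~\eqref{eq:proj}. Off $\cA$, it follows from~\eqref{eq:sharp} and $\dist(x,[F\le F(\ox)])\le\|x-\ox\|$.

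Finally, let $x'$ be the projection of $x$ onto $\cA$. Condition (1), semi-convexity and continuity of $\nabla f$ give $F(x)\ge F(x')+c\|x-x'\|\ge F(\ox)$ for $x$ near $\ox$.
\end{proof}

\subsection{Sharpness of the results}
In the examples the kernel is Euclidean, and $g$ includes the indicator of a large box.

\begin{example}[Irreducibility is needed]\label{ex:gd}
Let $F(x)=\frac12(x_1-x_2)^2+(x_1+x_2)^4$ and $x^0=(1,-1)$. The origin is the only critical point, and LS-EB fails there along the diagonal. With a single block, VBSCD is gradient descent. It stays on the line $x_1+x_2=0$ and converges linearly. With two scalar blocks and the same starting point, Theorem~\ref{th:an} shows that linear convergence has probability zero.
\end{example}

\begin{example}[The flat and regularity are needed]
For $F(x)=x_1^2+x_2^4$ and $x^0=(1,0)$, the run stays on the first axis and almost surely converges linearly. Here LS-EB holds for $G$ but not for $F$.

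For $n=1$, $f(x)=x^4$, $g(x)=\max\{x,0\}^2$ and $x^0>0$, the iteration is $x\mapsto(x-4\epsilon x^3)/(1+2\epsilon)$. It converges linearly to $0$ from the right, while LS-EB fails on the left. This run is not regular.
\end{example}

\begin{example}[The orders $k^{-1}$ and $k^{-3}$ are attained]
For $f(x)=x^3+x^4$ and small $x^0>0$, the iterates decrease to $0$ and $1/x^{k+1}-1/x^k\to3\epsilon$. So $x^k\sim(3\epsilon k)^{-1}$ and $F(x^k)\sim(3\epsilon k)^{-3}$.
\end{example}

\begin{example}[Subanalyticity cannot be replaced by $\mathcal C^\infty$ smoothness]
Run the method on $F_0(x)=\frac12(x_1-x_2)^2$ with scalar blocks, $\epsilon=1/4$ and $x^0=(1,-1)$. Each step multiplies $x_1-x_2$ by $3/4$, so every run converges linearly. Let $\mathcal S$ be the closure of $\{x_1^k+x_2^k\mid k\ge0\}$. The iterates have countably many possible values, and the limit of $x_1^k+x_2^k$ has at most countably many atoms. So $\PP(t\in\mathcal S)=0$ for all but countably many $t$. Taking short enough intervals around a dense sequence of such $t$, we get a dense open set $O$ with $\PP(\mathcal S\cap O\ne\emptyset)<1/2$.

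Choose $\psi\in\mathcal C^\infty(\RR)$ that is positive on $O$, vanishes with all its derivatives off $O$, and has $|\psi''|\le1/2$. Put $F(x)=F_0(x)+\psi(x_1+x_2)$. With probability more than $1/2$, the run for $F$ equals the run for $F_0$ and converges linearly to a point with $\ox_1=\ox_2$ and $\overline t=\ox_1+\ox_2\notin O$.

If LS-EB held at such a point, Lemma~\ref{l:eb}(i) on the diagonal would give $\psi\le C(\psi')^2$ near $\overline t$. Then $|(\sqrt\psi)'|\ge c$ on $O$ near $\overline t$. So $\psi$ would grow at least quadratically from an endpoint of a component of $O$. This contradicts the choice of $\psi$.
\end{example}

\end{document}
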